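# COUNTING WEAK ORDERED CHANGE POINTS UNDER EQUAL AND UNEQUAL VARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $N$ independent normal observations with a nonincreasing mean having between $Q$ and $2Q$ change points, $Q\le N^{1-\varepsilon}$. Each change has signal-to-noise ratio at least $\kappa$, where $\kappa^2\le K=\log(e+Q/\log N)$. The minimax relative error in estimating the number of changes is determined, up to constants in the exponent and in front of it. For a common unknown variance it is $\exp\{-\Theta(\kappa^{1/2}K^{3/4})\}$, with no condition on the spacings. The same holds when each segment has its own unknown variance in a fixed known interval, provided that every segment has at least four observations. If segments of length one are also allowed, the error becomes $\exp\{-\Theta(\kappa^2)\}$, however many changes there are.

## §1. Introduction

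Krishnaiah, Miao and Zhao [12] estimated the number $q$ and the locations of change points by comparing adjacent windows of data. The last two of their five cases concern a decreasing normal mean. The variance is constant in their Case 4 and may change together with the mean in their Case 5. They proved strong consistency in both cases, for fixed $q$ and fixed jumps. This leaves two questions. How weak may ordered changes be before their number is lost? Does the answer differ between the two cases?

Much is now known about finding weak changes. Measure the strength of a change by its jump, divided by the standard deviation and multiplied by the square root of the length of the shorter adjacent segment. Frick, Munk and Sieling [4] and Verzelen et al. [16] obtained the optimal orders of strength for detection. Jang and Walther [7] obtained sharp constants, and Davis and Walther [3] treated false discovery control. These methods count the changes by finding them. When $q$ is a power of $N$, their guarantees need squared strengths of order $\log N$. For an ordered step mean, Gao, Han and Zhang [5] found the minimax rate for estimating the mean vector.

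In this paper we answer the two questions for the loss $|\hat q/q-1|$. Take the setting of the abstract with $\kappa\le1$. Under a common variance, the minimax risk tends to zero if and only if
$$\kappa^2\log^3(e+Q/\log N)\to\infty. \tag{1.1}$$
Thus changes of strength one can be counted exactly when $Q/\log N\to\infty$. If $Q$ is a power of $N$, the critical squared strength is $(\log N)^{-3}$. Yet erasing a change of strength $\kappa$ moves the law of the data by at most $\kappa/2$ in total variation, so such changes are individually invisible as $\kappa\to0$. The order restriction matters here: for arbitrary means, $o(\sqrt N)$ isolated bumps of bounded height cannot even be detected (see [2]).

With unequal variances in a known interval, (1.1) remains the criterion if all segments have length at least four. Without this restriction, counting at bounded strength is impossible, however narrow the fixed interval is.

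Several of our tools come from earlier work.

- Estimating the number of nonzero normal means without identifying them was studied by Jin [8] and by Carpentier and Verzelen [2].
- The closest work is that of Carpentier, Delattre, Roquain and Verzelen [1] on the smallest of many normal means. We take from them the combination of Chebyshev polynomials with Laplace transforms. The resolution $\log^{-3/2}$ also appears there.
- Lemma 4.1 uses moment matching [13, 17] and the geometric scales of [5].
- Separating jumps from noise by comparing several lags was used for quadratic statistics by Müller and Stadtmüller [14]; see also Hao, Niu and Xiao [10].
- Lemma 6.1 uses Tychonoff's solution of the heat equation [15], with compact support in time as in Jones [9].

The main new steps are a counting identity that needs no knowledge of the spacings, a screening rule that leaves about $q\log N$ local statistics, and their unbiased estimation under unknown changing variances.

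Section 2 states the problems and Section 3 gives the procedure. The three cases are treated in Sections 4–6.

## §2. The Problems Considered

Let $X_1,\dots,X_N$ be independent normal variables with means $\mu_1\ge\dots\ge\mu_N$. The change points $k_1<\dots<k_q$ are the indices $k$ with $\mu_k>\mu_{k+1}$. Put $k_0=0$ and $k_{q+1}=N$, and call the integer intervals $(k_{j-1},k_j]$ segments. Write
$$\Delta_j=\mu_{k_j}-\mu_{k_j+1},\qquad \ell_j=\min(k_j-k_{j-1},\,k_{j+1}-k_j).$$
For an integer $Q\ge1$, we assume that
$$Q\le q\le 2Q,\qquad \Delta_j\sqrt{\ell_j}\ge\kappa\sigma\quad(j=1,\dots,q). \tag{2.1}$$
Fix $\lambda\in(0,1)$. There are three cases.

**Case A.** All variances equal $\sigma^2$, and $\sigma>0$ is unknown.

**Case B.** The variance is constant on each segment. Its values are unknown and lie in $[\lambda\sigma^2,\sigma^2]$, where $\sigma$ is known. Every segment has length at least four.

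**Case C.** As in Case B, but the segments may have any lengths.

Case A corresponds to Case 4 of [12], and Cases B and C to its Case 5. Let $R_A,R_B,R_C$ be the values of
$$\inf_{\hat q}\ \sup\ E|\hat q/q-1|$$
over the three classes. The estimator may depend on $Q$ and $\kappa$; see, however, the remark ending Section 5.

Throughout, $\varepsilon\in(0,1/2]$ is fixed, $N$ is larger than a constant, and
$$Q\le N^{1-\varepsilon},\qquad K=\log(e+Q/\log N),\qquad 0<\kappa\le\sqrt K. \tag{2.2}$$
The letters $c,C$ denote positive constants that depend only on $\varepsilon,\lambda$ and may vary from line to line.

Our criterion is weaker than the exact recovery $\hat q=q$ considered in [11, 12]. We do not determine the constants in the exponents, or the rate under unequal variances with minimal segment length two or three.

## §3. The Local Counting Procedure

Let $\theta_1\ge\dots\ge\theta_n$, where $2\le n\le N$, and put $d_i=\theta_i-\theta_{i+1}$. Later $\theta$ will be $\mu$ or a subsequence of it. Call $i$ a jump if $d_i>0$. Let $q'$ be the number of jumps, and let $\mathcal K$ consist of the jumps together with $0$ and $n$. For a jump $i$, let $\ell(i)$ be its distance from the rest of $\mathcal K$. Assume that
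$$d_i\sqrt{\ell(i)}\ge\kappa/3\quad\text{for every jump } i. \tag{3.1}$$

For a function $w\ge0$ on the integers, vanishing outside $\{1,\dots,n-1\}$, put $\nabla w(i)=w(i)-w(i-1)$ and
$$w[x]=\sum_{i=1}^{n-1}w(i)(x_i-x_{i+1})=\sum_{i=1}^n\nabla w(i)\,x_i .$$
Define
$$h_{m,k}(i)=(1-|i/m-k|)^+,\qquad p_{m,k}=h_{m,k-1}+h_{m,k}+h_{m,k+1}.$$
Then $h_{m,k}[x]$ is the difference between the means of two adjacent windows of length $m$, as in [12].

A *cell* $\alpha$ has a scale $m$, an index $k$, and two weights $w^-_\alpha,w^+_\alpha$. The *basic* cells have $m=1$, $1\le k<n$, and weights $(0,h_{1,k})$. The *ordinary* cells have $m\in\{1,4,16,\dots\}$, $2\le k\le n/m-2$, and
$$(w_\alpha^-,w_\alpha^+)=\begin{cases}\sqrt m\,(p_{m,k},\ p_{m,k}+h_{m,k}),&k\text{ even},\\ \sqrt m\,(2p_{m,k}-h_{m,k},\ 2p_{m,k}),&k\text{ odd}.\end{cases} \tag{3.2}$$
The *core* of a cell is $\{i:|i-km|<m\}$, and its *window* is $((k-2)m,(k+2)m]\cap[1,n]$. For every cell, $\nabla w_\alpha^\pm$ vanishes outside the window, and
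$$w_\alpha^+-w_\alpha^-=\sqrt m\,h_{m,k},\qquad |\nabla w_\alpha^\pm|\le2/\sqrt m,\qquad \sum_i\nabla w_\alpha^\pm(i)^2\le16. \tag{3.3}$$

Take positive integers $r,s$ and put $b=rs$. Let $P$ be the polynomial with $P(\cos\vartheta)=\sin(s\vartheta)/\sin\vartheta$. Writing $y=e^{-x/\sqrt b}$, define
$$g(x)=\{yP(\sqrt y)^2/s^2\}^r=\sum_{j=1}^b a_je^{-t_jx},\qquad t_j=j/\sqrt b\le\sqrt b .$$
For $x>0$ we have $yP(\sqrt y)^2\le y/(1-y)\le\sqrt b/x$. By the Chebyshev recursion, the absolute values of the coefficients of $P$ sum to at most $3^s$. Hence
$$g(0)=1,\qquad 0\le g(x)\le\Big(\frac{r^2}{b^{3/2}x}\Big)^r,\qquad \sum_j|a_j|\le9^b. \tag{3.4}$$
Put $\psi_\alpha=g(w_\alpha^-[\theta])-g(w_\alpha^+[\theta])$.

Suppose that the data supply the following two objects, independent of each other.

**(a)** Independent normal variables $U_1,\dots,U_n$ with variances at most $5$, such that $EU_i\le\theta_i$ for all $i$, and $EU_i\ge\theta_{i+1}$ for $i<n$.

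**(b)** Independent complex random functions $T_1,\dots,T_n$ with $T_i(0)=1$ and the following property. For each cell weight $w$ and each $t>0$, with $z_i=-t\nabla w(i)$, there are numbers $B_i$ such that
$$E|T_i(z_i)|^2\le B_i^2,\qquad \operatorname{Var}T_i(z_i)\le Cz_i^2B_i^2,\qquad \prod_iB_i\le Ce^{Ct^2-tw[\theta]/4}. \tag{3.5}$$

Define
$$\Pi(w,t)=\prod_iT_i(-t\nabla w(i)),\qquad \xi_\alpha=\sum_{j=1}^ba_j\{\Pi(w_\alpha^-,t_j)-\Pi(w_\alpha^+,t_j)\},$$
and put $\Omega=\sum_\alpha|E\xi_\alpha-\psi_\alpha|$. If $ET_i(z)=e^{z\theta_i}$ for all $i$ and $z$, then $\Omega=0$.

Put $L=4^{5b}$. A cell of scale $m$ and index $k$ is *retained* if
$$p_{m',k'}[U]>(Lm)^{-1/2} \tag{3.6}$$
for every power $m'\ge Lm$ of $4$ such that $k'=\lfloor km/m'\rfloor$ satisfies $2\le k'\le n/m'-2$. Let $\mathcal D$ be the set of retained cells. Our estimate is
$$\tilde q=\operatorname{Re}\sum_{\alpha\in\mathcal D}\xi_\alpha. \tag{3.7}$$
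There are $O(n)$ cells, and the windows of each scale have total length $O(n)$. For $b\le\log N$, the computation therefore takes $O(N\log^2N)$ arithmetic operations and evaluations of the $T_i$.

**Theorem 3.1.** *Under (3.1), (a) and (b),*
$$E|\tilde q-q'|\le Cq'\Big\{\Big(\frac{6r^2}{\kappa b^{3/2}}\Big)^r+e^{-b}\Big\}+e^{Cb}\sqrt{(q'+1)\log N}+\Omega. \tag{3.8}$$

The proof rests on two lemmas.

**Lemma 3.1.** *Under (3.1), $\ \big|\sum_\alpha\psi_\alpha-q'\big|\le5q'\{6r^2/(\kappa b^{3/2})\}^r$.*

*Proof.* By (3.3), $\psi_\alpha=0$ unless the core contains a jump. Fix a jump $i$, write $d=d_i$, and let $m_i$ be the least scale with $3m_i>\ell(i)$. By (3.1), $d\sqrt{m_i}\ge\kappa/6$.

Let $m<m_i$, so that $3m\le\ell(i)$. Every $k$ with $|i-km|<m$ then defines an ordinary cell, and its weights vanish at all other jumps.

If $m$ does not divide $i$, there are two such $k$, one even and one odd. The corresponding values of $h_{m,k}(i)$ are $\eta$ and $1-\eta$, say. By (3.2), the two cells contribute
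$$\{g(d\sqrt m)-g((1+\eta)d\sqrt m)\}+\{g((1+\eta)d\sqrt m)-g(2d\sqrt m)\}=g(d\sqrt m)-g(d\sqrt{4m}).$$
If $m$ divides $i$, there is one such cell and it gives the same value. The basic cell at $i$ contributes $1-g(d)$. These contributions telescope to $1-g(d\sqrt{m_i})$. The cells used for different jumps are distinct.

Any remaining cell with $\psi_\alpha\ne0$ is ordinary, and its core contains a jump $i$ with $m\ge m_i$. Both weights are at least $\sqrt m$ on the core. Since $\theta$ is nonincreasing, $w_\alpha^\pm[\theta]\ge d_i\sqrt m$. For $m=4^lm_i$, (3.4) gives
$$|\psi_\alpha|\le2^{-l}\{6r^2/(\kappa b^{3/2})\}^r.$$
A jump lies in at most two ordinary cores of each scale. Sum over $l$ and $i$, and add the terms $g(d_i\sqrt{m_i})$. ∎

**Lemma 3.2.** *Assume (a). For a cell $\alpha$, let $y_\alpha$ be $\sqrt m$ times the sum of the $d_i$ over its core, and let $\rho_\alpha$ be the distance from $km$ to $\mathcal K$. Then*
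$$\Pr(\alpha\notin\mathcal D)\le\frac C{Ly_\alpha^2},\qquad \Pr(\alpha\in\mathcal D)\le C\exp\Big(-\frac{c\rho_\alpha}{Lm}\Big). \tag{3.9}$$

*Proof.* The left side of (3.6) is the mean of $U$ over $((k'-2)m',(k'-1)m']$ minus its mean over $((k'+1)m',(k'+2)m']$. Its variance is at most $10/m'$. The core lies in $((k'-1)m',(k'+1)m']$, so by (a) its expectation is at least $y_\alpha/\sqrt m$.

If $y_\alpha\ge2L^{-1/2}$, Chebyshev's inequality shows that (3.6) fails with probability at most $40m/(m'y_\alpha^2)$. Summing over $m'\ge Lm$ gives the first bound. For smaller $y_\alpha$ it is trivial.

For the second bound we may assume $\rho_\alpha\ge3Lm$. Take the largest power $m'$ of $4$ with $3m'\le\rho_\alpha$. Then $m'\ge Lm$, $m'>\rho_\alpha/12$, and
$$km-\rho_\alpha<(k'-2)m'<(k'+2)m'<km+\rho_\alpha.$$
So this $m'$ occurs in (3.6), and $Ep_{m',k'}[U]=0$ by (a). The normal tail bound finishes the proof. ∎

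Summing the second bound in (3.9) around each point of $\mathcal K$, we get, for every scale $m$,
$$\sum_{\alpha\text{ of scale }m}\Pr(\alpha\in\mathcal D)^{1/2}\le CL(q'+1),\qquad\text{hence}\qquad E|\mathcal D|\le CL(q'+1)\log N. \tag{3.10}$$

*Proof of Theorem 3.1.* We have
$$E|\tilde q-q'|\le\Big|\sum_\alpha\psi_\alpha-q'\Big|+\sum_\alpha|\psi_\alpha|\Pr(\alpha\notin\mathcal D)+E\Big|\sum_{\alpha\in\mathcal D}(\xi_\alpha-E\xi_\alpha)\Big|+\Omega .$$
Lemma 3.1 bounds the first term.

By (3.3) and (3.4), $|\psi_\alpha|\le9^b\sqrt b\,y_\alpha$. By (3.9), the second term is at most $C9^b\sqrt b\sum_\alpha\phi(y_\alpha)$, where $\phi(y)=\min\{y,1/(Ly)\}$. The function $\phi$ is subadditive, because $\phi(y)/y$ is nonincreasing. Each jump lies in at most three cores of each scale, and $\sum_{l\ge0}\phi(2^ld)\le4L^{-1/2}$ for every $d>0$. Thus the second term is at most
$$Cq'\sqrt b\,(9/32)^b\le Cq'e^{-b}.$$

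For the third term, consider products $\Pi,\Pi'$ occurring in cells of scales $m\le m'$. Let $I$ be the window of the first cell. If the two windows are disjoint, the products are independent. In general, write $z_i,B_i$ for the numbers in (3.5) belonging to $\Pi'$. Independence of the factors gives
$$\operatorname{Var}E(\Pi'\mid T_i,\ i\in I)\le\sum_{i\in I}\operatorname{Var}T_i(z_i)\prod_{l\ne i}B_l^2\le e^{Cb}\,m/m'.$$
Here we used $|I|\le4m$ and $z_i^2\le4b/m'$. Also $E|\Pi|^2\le e^{Cb}$, and $\Pi$ depends only on the $T_i$ with $i\in I$. Hence
$$|\operatorname{Cov}(\Pi,\Pi')|\le e^{Cb}\sqrt{m/m'}.$$
By (3.4), the same bound holds for the corresponding $\xi$'s.

A window meets a bounded number of windows of each equal or larger scale. Since $\mathcal D$ is independent of the $T_i$,
$$\operatorname{Var}\Big(\sum_{\alpha\in\mathcal D}\xi_\alpha\,\Big|\,U\Big)\le e^{Cb}|\mathcal D|.$$
Now (3.10) gives (3.8). ∎

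In Cases A and B we shall take, with a small constant $c_0>0$,
$$r=\lfloor c_0\kappa^{1/2}K^{3/4}\rfloor,\qquad s=\lfloor c_0K/r\rfloor. \tag{3.11}$$
If $r=0$, the upper bounds below hold trivially for $\hat q=Q$. Otherwise (2.2) gives $r\le c_0K$, so that $s\ge1$ and $c_0K/2\le b\le c_0K$. For small $c_0$ it follows that
$$6r^2/(\kappa b^{3/2})\le17\sqrt{c_0}\le e^{-1},\qquad (\log N)/Q\le2e^{-K}.$$
Therefore, if $q'\le2Q$ and $c_0$ is small enough, (3.8) becomes
$$E|\tilde q-q'|\le CQe^{-r}+\Omega. \tag{3.12}$$

## §4. The Case A

Let $\hat\sigma$ be the median of $|X_{2i-1}-X_{2i}|$, $i\le N/2$, divided by $\sqrt2\,\Phi^{-1}(3/4)$. Divide the data and $\hat\sigma$ by the power of $2$ nearest to $\hat\sigma$ on the logarithmic scale. Next use the standard device of splitting the data with an independent standard normal vector $Z$. With $n=N$ and $\theta=\mu$, put
$$U_i=X_i+Z_i,\qquad T_i^u(z)=\exp\{z(X_i-u^2Z_i)-z^2(u^2+u^4)/2\}. \tag{4.1}$$
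Let $\tilde q(u)$ be (3.7) computed from (4.1) and (3.11). Let $\hat q$ be $\tilde q(\hat\sigma)$ truncated to $[0,N]$. Averaging over $Z$ removes the randomization without increasing the risk.

**Theorem 4.1.** *Under (2.2),*
$$c\exp(-C\kappa^{1/2}K^{3/4})\le R_A\le C\exp(-c\kappa^{1/2}K^{3/4}).$$

We first prove the lower bound, in a form that also covers Case B.

**Lemma 4.1.** *Assume (2.2). Over the means satisfying (2.1) whose segments all have length at least four, and with all variances equal to $\sigma^2=1$, the minimax risk is at least $c\exp(-C\kappa^{1/2}K^{3/4})$.*

*Proof.* Put $D=\lceil C_0K\rceil$ and $M=e^{-4}\sqrt D$. For a large constant $C_0$ we have $M\ge2\kappa$. Let $x_0,\dots,x_D$ be the extremal points of the Chebyshev polynomial of degree $D$ transferred to $[\kappa,M]$. Let $l_0,\dots,l_D$ be the associated Lagrange polynomials. The signed measure
$$\omega=\delta_0-\sum_jl_j(0)\delta_{x_j}$$
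annihilates all polynomials of degree at most $D$.

The signs of the $l_j(0)$ alternate. So $\Gamma=\sum_j|l_j(0)|$ is the absolute value at $0$ of the transferred Chebyshev polynomial. With $\eta=\sqrt{\kappa/M}\le2^{-1/2}$,
$$\Gamma\le\Big(\frac{1+\eta}{1-\eta}\Big)^D\le\min(e^{2D},e^{3D\eta}),\qquad D\eta\le C\kappa^{1/2}K^{3/4}. \tag{4.2}$$
Let $\omega_\pm$ be the positive and negative parts of $\omega$. Then $\pi_\pm=\frac12\delta_0+\omega_\pm/(1+\Gamma)$ are probability measures, and their masses at $0$ differ by $1/(1+\Gamma)$.

Put $n_0=\lfloor N/(Q+1)\rfloor$ and $S=\lfloor\log_4(n_0/2)\rfloor\ge c\log N$. Start from a mean that drops by $2M$ at $n_0,2n_0,\dots,Qn_0$. In each of its first $Q$ segments, independently, draw $x$ from $\pi_\pm$ and $l$ uniformly from $\{1,\dots,S\}$. Add $x2^{-l}$ to the first $4^l$ means of that segment.

If $x\ne0$, this creates one change of strength $x\ge\kappa$. The old jumps remain at least $M$. The two resulting priors are therefore supported on the stated class, and
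$$|E_+q-E_-q|=Q/(1+\Gamma). \tag{4.3}$$

Let $f_\pm$ be the densities of the data in one segment with respect to their law $P_0$ at $x=0$. Then $f_\pm\ge1/2$. The perturbations given by $(x,l)$ and $(x',l')$ have inner product $xx'2^{-|l-l'|}$. The product of their likelihood ratios has $P_0$-mean equal to the exponential of this number. Hence
$$E_0(f_+-f_-)^2=\frac1{(1+\Gamma)^2S^2}\sum_{l,l'}\sum_{j>D}\frac{2^{-j|l-l'|}}{j!}\Big(\int x^jd\omega\Big)^2\le\frac3S\sum_{j>D}\frac{M^{2j}}{j!}\le\frac{3e^{-7D}}S.$$
The $\chi^2$ divergence, and so the Kullback–Leibler divergence, is at most $6e^{-7D}/S$ per segment.

We have $Q/S\le Ce^K$. For large $C_0$, Pinsker's inequality therefore bounds the total variation distance between the two laws of the whole sample by
$$(3Qe^{-7D}/S)^{1/2}\le e^{-2D}/4\le1/\{2(1+\Gamma)\}.$$
We may assume that $\hat q\in[Q,2Q]$. Then $|E_+\hat q-E_-\hat q|\le Q/\{2(1+\Gamma)\}$. By (4.3), one of the two Bayes risks for the loss $|\hat q-q|$ is at least $Q/\{4(1+\Gamma)\}$. Divide by $2Q$ and use (4.2). ∎

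*Proof of Theorem 4.1.* Only the upper bound remains. At most $2N^{1-\varepsilon}$ of the differences defining $\hat\sigma$ have nonzero mean. By Hoeffding's inequality, with probability at least $1-N^{-2}$,
$$|\hat\sigma/\sigma-1|\le N^{-\varepsilon/2}. \tag{4.4}$$
On this event the divisor is one of at most three nonrandom numbers in $[\sigma/2,2\sigma]$. We bound the error for each of them and add the bounds. Thus we may treat the divisor as fixed and assume $1/2\le\sigma\le2$. Then (3.1) holds.

The vector $X-\sigma^2Z$ is independent of $U$, and its coordinates have variance $\tau^2=\sigma^2+\sigma^4$. Hence $ET_i^\sigma(z)=e^{z\theta_i}$. Conditions (a) and (b) hold with $B_i=\exp(z_i\theta_i+\tau^2z_i^2/2)$. By (3.12),
$$E|\tilde q(\sigma)-q|\le CQe^{-r}.$$

It remains to replace $\sigma$ by $\hat\sigma$. The set $\mathcal D$ does not depend on $u$, and
$$\Pi^u(w,t)=\exp\Big\{-tw[X]+tu^2w[Z]-\tfrac12t^2(u^2+u^4)\sum_i\nabla w(i)^2\Big\}.$$
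With probability at least $1-N^{-2}$, both $|w[X-\mu]|$ and $|w[Z]|$ are at most $C\sqrt{\log N}$ for all cell weights. Recall that $w[\mu]\ge0$ and $t^2\le b\le c_0\log N$. On that event, $|\partial\Pi^u/\partial u|\le\exp(C\sqrt{b\log N})$ for $0\le u\le3$. If (4.4) also holds, then
$$|\tilde q(\hat\sigma)-\tilde q(\sigma)|\le C9^be^{C\sqrt{b\log N}}N^{-\varepsilon/2}|\mathcal D|.$$
By (3.10), for small $c_0$ the right side has expectation at most $CQN^{-\varepsilon/4}\le CQe^{-r}$. After truncation, the exceptional events contribute at most $C/N$. ∎

## §5. The Case B

Take $\sigma=1$. The splitting (4.1) is no longer available, since it needs the variances. Instead, put
$$n=\lfloor N/4\rfloor,\qquad\theta_i=\mu_{4i-2},\qquad U_i=X_{4i}.$$
Let $\zeta=(1+\sqrt{-1})/2$. For a given $i$, write $(Y_1,Y_2,Y_3)=(X_{4i-3},X_{4i-2},X_{4i-1})$, and define
$$H_{jl}=\exp\{z(\zeta Y_j+\bar\zeta Y_l)\},\qquad T_i(z)=H_{12}+H_{23}-H_{13}. \tag{5.1}$$
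Let $\hat q$ be (3.7), computed with the parameters (3.11).

**Theorem 5.1.** *Under (2.2),*
$$c\exp(-C\kappa^{1/2}K^{3/4})\le R_B\le C\exp(-c\kappa^{1/2}K^{3/4}).$$

The next lemma is stated for Case C, which contains Case B. Call $i$ *singular* if $\{4i-2\}$ is a segment.

**Lemma 5.1.** *In Case C, the objects just defined satisfy (3.1), (a) and (b). If $i$ is not singular, then $ET_i(z)=e^{z\theta_i}$ for all real $z$.*

*Proof.* For $1\le i<n$, let $G_i=\{4i-2,\dots,4i+1\}$. Then $d_i$ is the sum of the $\Delta_j$ with $k_j\in G_i$. Let $k_j\in G_i$. The point of $\mathcal K$ at distance $\ell(i)$ from $i$ corresponds to another change point, or to $0$ or $N$, within distance $4\ell(i)+5$ of $k_j$. So $\ell_j\le9\ell(i)$, which gives (3.1). Condition (a) and the independence requirements are immediate.

Since $\zeta+\bar\zeta=1$ and $\zeta^2+\bar\zeta^2=0$, we have $EH_{jl}=e^{zEY_j}$ whenever $Y_j$ and $Y_l$ have the same law. If $i$ is not singular, $Y_2$ has the law of $Y_1$ or of $Y_3$. In the first case $EH_{12}=e^{z\theta_i}$ and $EH_{23}=EH_{13}$. In the second, $EH_{23}=e^{z\theta_i}$ and $EH_{12}=EH_{13}$. This proves the last assertion.

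It remains to verify (3.5), allowing singular indices. Put
$$u_i=\mu_{4i-3}-\theta_i\ge0,\qquad v_i=\theta_i-\mu_{4i-1}\ge0,\qquad A=e^{z_i\zeta u_i},\qquad A'=e^{-z_i\bar\zeta v_i}.$$
Separating the means from the noise gives
$$e^{-z_i\theta_i}T_i(z_i)=A(1+e_{12})+A'(1+e_{23})-AA'(1+e_{13}).$$
The normal moment generating function shows that $|Ee_{jl}|\le z_i^2/4$ and $E|e_{jl}|^2\le Cz_i^2e^{z_i^2}$.

One of $|A|,|A'|$ is at most $1$. The other equals $M_i=\exp\{(z_i^+u_i+z_i^-v_i)/2\}$. Since $|1-e^x|\le\min(2,|x|)$ for $\operatorname{Re}x\le0$,
$$|A+A'-AA'|\le M_iJ_i,\qquad J_i=1+\min\{2,|z_i|(u_i+v_i)\}.$$
So the first two inequalities in (3.5) hold with $B_i=M_iJ_i\exp(z_i\theta_i+Cz_i^2)$.

Because $v_i+u_{i+1}\le d_i$,
$$\sum_i\{w(i-1)u_i+w(i)v_i\}\le w[\theta]. \tag{5.2}$$
We have $z_i^+\le tw(i-1)$ and $z_i^-\le tw(i)$, so (5.2) gives $\prod M_i\le e^{tw[\theta]/2}$. Apart from the first four and last four indices of the window,
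$$4|\nabla w(i)|\le\min\{w(i-1),w(i)\}.$$
Thus (5.2) also gives $\prod J_i\le3^8e^{tw[\theta]/4}$. Finally, $\sum z_i\theta_i=-tw[\theta]$ and $\sum z_i^2\le16t^2$. The last inequality in (3.5) follows. ∎

Let $n_i$ be the number of change points in $G_i$. At most six change points lie outside all the $G_i$. Hence
$$0\le q-q'-\sum_i(n_i-1)^+\le6. \tag{5.3}$$

*Proof of Theorem 5.1.* In Case B there are no singular indices, so $\Omega=0$. Also $n_i\le1$, so $|q-q'|\le6$. When $r\ge1$ we have $Q\ge e^r$, and (3.12) gives the upper bound. Lemma 4.1 gives the lower bound. ∎

**Remark.** In Cases A and B, one may instead take $r=1$ and $s=\lfloor c_0\log N\rfloor$. The estimate then uses neither $\kappa$ nor $Q$. Theorem 3.1 and the same arguments show that, for $N^\varepsilon\le q\le N^{1-\varepsilon}$ and small $c_0$,
$$E|\hat q/q-1|\le\frac C{\kappa\log^{3/2}N}+CN^{-c}.$$

## §6. The Case C

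Again take $\sigma=1$. Use (5.1), now with $s=1$ and $r=b=\lfloor c_0\kappa^2\rfloor$, so that $g(x)=e^{-\sqrt b\,x}$. If $b=0$, take $\hat q=Q$. Otherwise let $\hat n_i$ be the number of $k\in G_i$ with $X_k-X_{k+1}>\kappa/4$, and put
$$\hat q=\tilde q+\sum(\hat n_i-1)^+, \tag{6.1}$$
where the sum is over the indices $i$ of the retained basic cells.

**Theorem 6.1.** *Under (2.2),*
$$c\exp(-C\kappa^2)\le R_C\le C\exp(-c\kappa^2).$$
*The lower bound holds for every $\kappa>0$ and all $N>2Q$. In particular, $R_C$ stays bounded away from zero when $\kappa$ is bounded.*

The lower bound comes from an exact failure of identifiability.

**Lemma 6.1.** *For each $\kappa\ge1$ there are probability measures $\pi_+,\pi_-$ on $(\{0\}\cup[\kappa,2\kappa])\times[\lambda,1]$ such that*
$$\int N(x,v)\,d\pi_+(x,v)=\int N(x,v)\,d\pi_-(x,v),\qquad \pi_+(x=0)\ge e^{-C\kappa^2},\qquad\pi_-(x=0)=0 .$$

*Proof.* We use Theorem 1.3.5 of [6]. It states that if $\gamma_0\ge\gamma_1\ge\dots>0$ have finite sum, then the infinite convolution of the uniform laws on $[0,\gamma_j]$ has a smooth density, whose $j$th derivative is bounded by $2^j/(\gamma_0\cdots\gamma_j)$.

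Take $\gamma_j=\frac13(1-\lambda)\kappa(j+\kappa^2)^{-3/2}$, so that $\sum\gamma_j\le1-\lambda$. After a translation we obtain a smooth probability density $\chi$, supported in $[\lambda,1]$, with
$$|\chi^{(j)}|\le\{C(j+\kappa^2)^{3/2}/\kappa\}^{j+1}.$$
Define
$$W(x,v)=\sum_{j\ge0}(-2)^j\chi^{(j)}(v)\frac{x^{2j+1}}{(2j+1)!}.$$
This series and its differentiated series converge locally uniformly. The function $W$ vanishes for $v\notin(\lambda,1)$, and
$$2W_v+W_{xx}=0,\qquad W(0,v)=0,\qquad W_x(0,v)=\chi(v).$$

For $0\le x\le2\kappa$ and $j\ge1$, the $j$th terms of $W$ and $W_x$ are at most
$$C(j+\kappa^2)^{3/2}\{C_1(1+y)^{3/2}/y^2\}^j,\qquad y=j/\kappa^2,$$
for a constant $C_1$. The function $y\log\{2C_1(1+y)^{3/2}/y^2\}$ is bounded above on $(0,\infty)$. So the $j$th power displayed here is at most $2^{-j}e^{C\kappa^2}$. It follows that $|W|+|W_x|\le e^{C\kappa^2}$ for $0\le x\le2\kappa$.

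Choose a smooth $\beta$ equal to $1$ on $[0,\kappa]$ and to $0$ on $[2\kappa,\infty)$, with $|\beta'|+|\beta''|\le C$. Put
$$f=2(\beta W)_v+(\beta W)_{xx}=2\beta'W_x+\beta''W.$$
This function is supported in $[\kappa,2\kappa]\times[\lambda,1]$.

For a Borel set, let $F(x,v)$ be its probability under $N(x,v)$. Then $2F_v=F_{xx}$. Integration by parts on $[0,\infty)\times[\lambda,1]$ gives
$$\iint Ff\,dx\,dv=-\int F(0,v)\chi(v)\,dv.$$
Thus the signed measure $\nu=\delta_0(dx)\chi(v)\,dv+f\,dx\,dv$ satisfies $\int N(x,v)\,d\nu=0$. In particular, its total mass is zero. Its total variation satisfies $\|\nu\|\le e^{C\kappa^2}$. Take $\pi_\pm=2\nu_\pm/\|\nu\|$. ∎

*Proof of Theorem 6.1.* We begin with the lower bound. The class shrinks as $\kappa$ increases, so we may assume $\kappa\ge1$.

For $j=1,\dots,Q$, independently, draw $(x_j,v_j)$ from $\pi_\pm$ and then $y_j$ from $N(0,1-v_j)$. Let $H$ be a large number. Give $X_{2j-1}$ and $X_{2j}$ the common variance $v_j$ and the respective means
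$$-jH+(y_j+x_j)/\sqrt2,\qquad -jH+(y_j-x_j)/\sqrt2 .$$
Give the remaining observations mean $-(Q+1)H$ and variance $1$. With probability tending to one as $H\to\infty$, these parameters belong to Case C and $q=Q+\#\{j:x_j\ne0\}$.

Given $(x_j,v_j)$, the variables $(X_{2j-1}+X_{2j})/\sqrt2$ and $(X_{2j-1}-X_{2j})/\sqrt2$ are independent. Their laws are $N(-\sqrt2jH,1)$ and $N(x_j,v_j)$. By Lemma 6.1, the sample has exactly the same law under the two priors. On the other hand, the prior means of $\#\{j:x_j\ne0\}$ differ by at least $Qe^{-C\kappa^2}$. Restricting $\hat q$ to $[Q,2Q]$ and letting $H\to\infty$, we obtain $R_C\ge\frac14e^{-C\kappa^2}$.

For the upper bound we may assume $b\ge1$. We have $b\le c_0K$ and, for small $c_0$, $6\sqrt b/\kappa\le e^{-1}$. As in the derivation of (3.12), Theorem 3.1 and Lemma 5.1 give
$$E|\tilde q-q'|\le CQe^{-b}+\Omega. \tag{6.2}$$

We next bound $\Omega$. Suppose first that the core of $\alpha$ contains no jump. Then $\theta$ is constant on $I=((k-1)m,(k+1)m]$. Since $|I|\ge2$, no index of $I$ is singular. Both $\nabla w_\alpha^+$ and $\nabla w_\alpha^-$ sum to zero over $I$, and they agree outside $I$. Hence $E\xi_\alpha=0=\psi_\alpha$. Likewise, $E\xi_\alpha=\psi_\alpha$ if the window has no singular index.

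In each remaining cell, the window contains a singular index and the core contains an $i$ with $k_j\in G_i$ for some $j$. At least one endpoint of the singleton segment differs from $k_j$. Therefore $\ell_j\le16m$, and $\Delta_j\sqrt m\ge\kappa/4$.

Every nonzero weight of such a cell satisfies $w[\theta]\ge\Delta_j\sqrt m$, while the zero weight causes no bias. By (3.5),
$$|E\xi_\alpha-\psi_\alpha|\le C\exp(Cb-\sqrt b\,\Delta_j\sqrt m/4).$$
Sum over $j$ and over the scales with $\Delta_j\sqrt m\ge\kappa/4$. For small $c_0$ this gives
$$\Omega\le CQ\exp(Cb-\kappa\sqrt b/16)\le CQe^{-b}. \tag{6.3}$$

Finally, consider the correction in (6.1). If $n_i\ge2$, every change in $G_i$ has $\ell_j\le3$, and hence $\Delta_j>\kappa/2$. Let $\mathcal E_i$ be the event that one of the four differences $X_k-X_{k+1}$, $k\in G_i$, deviates from its mean by more than $\kappa/4$. Then $\Pr(\mathcal E_i)\le8e^{-\kappa^2/64}$. Outside $\mathcal E_i$ we have $(\hat n_i-1)^+=(n_i-1)^+$, whatever the value of $n_i$.

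By the Cauchy–Schwarz inequality and (3.10), the expected error of the correction from retained cells is at most $CQLe^{-\kappa^2/128}$. By (3.9), the expected error from discarded cells with $n_i\ge2$ is at most $CQ/L$. For small $c_0$, both are at most $CQe^{-b}$.

Together with (5.3), (6.2), (6.3) and $Q\ge e^b$, this gives $E|\hat q-q|\le CQe^{-b}$. ∎
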